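# Asymptotically Uniformly Most Powerful Knockoff Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spector and Fithian showed that the masked likelihood ratio (MLR) is an asymptotically optimal knockoff statistic on average over its own prior, under a dependence condition on the posterior. We ask whether one statistic can be optimal at every parameter value. Consider a regular problem with at most $s$ non-nulls, and any library of $e^{o(\sqrt s)}$ feature statistics. We prove that there is one prior whose MLR statistic asymptotically makes as many discoveries as every member of the library, at every parameter value. The size $e^{o(\sqrt s)}$ cannot be improved. In linear models with exchangeable Gaussian designs, an explicit Dirichlet process prior gives a statistic that is asymptotically uniformly most powerful among all permutation-equivariant statistics. The general results are finite-sample bounds that do not involve the number of features and assume nothing about the posterior. They rest on an identity by which a third copy of a feature lets the masked data measure the accuracy of any statistic.

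## 1 Introduction

Given features $\mathbf X\in\mathbb R^{n\times p}$ and a response $\mathbf Y$, the knockoff filter compares each feature with a synthetic control and selects features with a guaranteed false discovery rate (FDR) (Barber and Candès, 2015; Candès et al., 2018). Nearly any feature statistic may be used for the comparison, and the choice largely determines the power.

This choice is usually treated as a bet on the unknown signal. Spector and Fithian (2022) identified the best bet for an analyst who holds a prior, and they named the dependence on that prior as the main weakness of their optimality theorem. In this paper we show that, asymptotically, the analyst need not bet.

### 1.1 Review of knockoffs and the masked likelihood ratio

**The model.** Given $\theta\in\Theta$, the rows $(Y_i,X_i,\tilde X_i)$, $i\in[n]$, are i.i.d. with density $f_\theta(y,x)>0$ with respect to $\nu(dy)\,Q(dx,d\tilde x)$. The law $Q$ on $\mathbb R^{2p}$ is known and is invariant under swapping any $x_j$ with $\tilde x_j$. The function $f_\theta$ depends on $x$ only through a set $\mathcal H_1(\theta)$ of at most $s$ non-null coordinates, where $s\ge1$. This is the model-X (MX) setting. We assume that the columns $\mathbf X_j$ and $\tilde{\mathbf X}_j$ differ almost surely, which can be arranged by attaching independent uniform tags.

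**Feature statistics.** The *masked data* are $D=(\mathbf Y,\{\mathbf X_j,\tilde{\mathbf X}_j\}_{j=1}^p)$, where each pair is unordered. Let $\epsilon_j=1$ if $\mathbf X_j$ is lexicographically larger than $\tilde{\mathbf X}_j$, and $\epsilon_j=-1$ otherwise. A feature statistic $w$ has the form $W_j=\epsilon_j\gamma_j(D)$, where $\gamma$ may use independent randomness. The filter finds the smallest positive $t\in\{|W_j|\}$ such that
$$1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\}$$
and selects $\{j:W_j\ge t\}$. Write $R_w(q)$ for the number of discoveries, which is zero if no such $t$ exists. Given $(\theta,D)$, the null $\epsilon_j$ are independent fair signs, and the FDR is at most $q$ for every $w$.

**MLR statistics.** For a prior $\pi$, let $m_j=\mathbb E^\pi[\epsilon_j\mid D]$. The masked likelihood ratio satisfies $\tanh(\mathrm{MLR}^\pi_j/2)=\epsilon_jm_j$. To break ties we use
$$W^\pi_j=\epsilon_j(m_j+\delta U_j),\qquad U_j\overset{\text{iid}}\sim\mathrm{Unif}[-1,1],$$
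where $\delta\in(0,1/s]$ may be arbitrarily small. Write $R_\pi(q)$ for its number of discoveries.

**Fixed-X (FX) knockoffs.** Let $S$ be diagonal and put $G=\begin{pmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{pmatrix}$. In the FX setting, $[\mathbf X,\tilde{\mathbf X}]$ has Gram matrix $nG$ and $\mathbf Y\sim\mathcal N(\mathbf X\beta,I_n)$. For any $N$, the vector $[\mathbf X,\tilde{\mathbf X}]^T\mathbf Y$ is distributed as a sum of $N$ i.i.d. pseudo-rows with density proportional to $e^{\beta^Tx}$ with respect to $Q=\mathcal N(0,nG/N)$. Every FX statistic is a feature statistic of the pseudo-rows. The two versions of the MLR agree, because the likelihood depends only on column sums. Our model therefore includes FX knockoffs.

### 1.2 Theoretical problem statement

Define the *shortfall* of the prior $\pi$ against the statistic $w$ by
$$\ell(w,\pi)=\sup_{0<q,\eta\le1/2}\ \eta\,\big(R_w(q)-R_\pi(q+\eta)\big)_+ .$$
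On the realized dataset, and for all $q,\eta\le 1/2$ at once,
$$R_\pi(q+\eta)\ge R_w(q)-\ell(w,\pi)/\eta .$$
The slack $\eta$ allows for jumps in the power curve. Suppose that $\mathbb E\ell=o(s)$ and that $\mathbb ER_\pi(q)/s$ converges for each $q$. The limit is monotone in $q$, so it is at least $\limsup\mathbb ER_w(q)/s$ for all but countably many $q\le1/2$. This is the form of optimality used by Spector and Fithian.

Our question is the following. *Given statistics $w_1,\dots,w_K$, is there a single prior $\pi$ with $\mathbb E_\theta\,\ell(w_k,\pi)=o(s)$ for every $k$ and every $\theta$? If so, how large can $K$ be?*

### 1.3 Contribution and overview of results

Our bounds depend on one number $\Lambda$, which measures the roughness of the likelihood. Call a problem *regular* if Assumption 3.1 below holds and $\Lambda=O(\sqrt s)$. Examples include linear and logistic regression with Gaussian features, coefficients of order $n^{-1/2}$, $s=O(n)$ and $0\prec S\preceq\frac32\Sigma$. In these examples $p$ and the correlation matrix $\Sigma$ are arbitrary.

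**1. The prior may be badly wrong.** The MLR statistic for $\pi$ is asymptotically optimal, among all feature statistics, under every prior $\pi^*\le K\pi$. In the examples above, $\log K$ may grow like a power of $s$ (Theorem 3.3).

**2. One statistic dominates a library.** For any $w_1,\dots,w_K$, some prior satisfies
$$\sup_\theta\max_k\ \mathbb E_\theta\,\ell(w_k,\pi)\le Cs\left(\frac{\Lambda\log(eK)}{s}\right)^{1/4}$$
(Theorem 3.4). In regular problems the answer to our question is therefore yes when $\log K=o(\sqrt s)$. It can be no when $\log K=\alpha\sqrt s$, for every $\alpha>0$ (Theorem 3.5).

**3. An explicit statistic is uniformly most powerful among equivariant ones.** In linear models, a Dirichlet process prior is asymptotically optimal under all exchangeable priors at once. If the design is exchangeable, it matches every equivariant statistic at every $\beta$ (Theorem 4.1).

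All of these are ordinary feature statistics used with the ordinary filter, so FDR control is exact.

### 1.4 Related literature

The closest work is Spector and Fithian (2022). Their theorem assumes that the prior is correct and that the posterior covariances of the signs decay exponentially. They verify the second condition analytically for oracle statistics in Gaussian linear models and for block-orthogonal designs. Even with $K=1$, Theorem 3.3 goes further in the models we treat, since it holds for every prior and gives a rate. Their theorem does allow non-i.i.d. rows and a random, unbounded number of non-nulls, which ours does not.

Li and Fithian (2021) and Katsevich and Ramdas (2020) derive oracle statistics, which use the true parameter. Ahn, Lin and Mei (2023) propose model-X procedures that are conjecturally optimal under a known i.i.d. prior, and Guo, Lin and Liu (2026) study Bayes-optimal mirror statistics. Chakraborty, Lee and Katsevich (2026) analyze learning from masked data in a normal means model. We know of no earlier result in which one knockoff statistic matches a general class of competitors at every parameter value.

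Theorem 4.1 follows the program of Robbins (1951). Greenshtein and Ritov (2009) and Weinstein (2021) identify the best equivariant rule as the Bayes rule for a randomly permuted parameter. Weinstein leaves open when this benchmark can be attained outside compound decision problems.

Several of our tools are borrowed. Multiple knockoff copies are due to Gimenez and Zou (2019). Our fixed-point argument follows Nash (1951) and Levin's (1976) construction of a neutral measure. The lower bound uses random coding within the dispersion window (Polyanskiy, Poor and Verdú, 2010), with a truncation as in Chatterjee and Diaconis (2018). Posterior decorrelation is usually obtained by adding side information (Montanari, 2008; Barbier and Panchenko, 2020). We instead use an entropy dissipation calculation on the unperturbed masked data.

### 1.5 Notation and outline

$\mathbb E_\theta$ is expectation at a fixed parameter, and $\mathbb E^\pi$ also averages over $\theta\sim\pi$. The letter $C$ denotes universal constants, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Section 2 gives intuition, Section 3 states the general results, and Section 4 gives the explicit prior. Proofs are in the appendices.

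## 2 Intuition: what do the masked data know about power?

### 2.1 Sometimes they know nothing

Take an orthogonal FX design with $\tilde{\mathbf X}=-\mathbf X$, and let $\beta=\pm b\mathbf 1$ with $b$ large. The masked data reveal only $|\mathbf X_j^T\mathbf Y|$, whose law is the same under both parameters. Every statistic therefore has at most $p/2$ positive coordinates in expectation under one of the two. Yet under each parameter, one of the statistics $W_j=\pm\mathbf X_j^T\mathbf Y$ discovers nearly everything.

So even a library of size two cannot always be dominated. This is a version of the no-free-lunch phenomenon of Spector and Janson (2022).

### 2.2 A third copy reveals the accuracy of any guess

Suppose we can draw a third column $\mathbf X_j'$ that is exchangeable with $\mathbf X_j$ and $\tilde{\mathbf X}_j$. Call these columns 1 (the feature), 2 (the knockoff) and 3 (the new copy). Fix any statistic. Let $F_{ab}=\pm1$ be the sign it assigns to feature $j$ when column $a$ is presented as the feature and column $b$ as the knockoff.

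Columns 2 and 3 are exchangeable even given $\mathbf Y$. Hence $\mathbb E_\theta F_{13}=\mathbb E_\theta F_{12}$ and $\mathbb E_\theta F_{23}=0$, so
$$\mathbb E_\theta F_{12}=\mathbb E_\theta[F_{13}+F_{23}]\quad\text{for every }\theta .$$
The sum on the right can be computed without knowing which of columns 1 and 2 is real. Thus the masked data contain an unbiased estimate of the accuracy of every statistic, in the spirit of Stein's unbiased risk estimate. A posterior given $D$ already uses this information, so the third copy is needed only in the proofs.

## 3 Uniform optimality of MLR statistics

### 3.1 Two conditions that do not involve the prior

**Assumption 3.1 (Third copy).** For each $j$, the law $Q$ extends to a law of $(X,\tilde X,X_j')$ that is invariant under permutations of $(X_j,\tilde X_j,X_j')$.

Only one feature at a time needs a third copy. The assumption holds for independent features with independent knockoffs.

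For $Q=\mathcal N(0,G)$ with $0\prec S\prec2\Sigma$, let $\Omega=(2\Sigma-S)^{-1}$. Then
$$G^{-1}=\frac12\begin{pmatrix}\Omega+S^{-1}&\Omega-S^{-1}\\ \Omega-S^{-1}&\Omega+S^{-1}\end{pmatrix}.\tag{3.1}$$
Given the other coordinates, $X_j$ and $\tilde X_j$ have correlation $(1-S_{jj}\Omega_{jj})/(1+S_{jj}\Omega_{jj})$. They extend to an exchangeable Gaussian triple when this is at least $-1/2$, that is, when $S_{jj}\Omega_{jj}\le3$. This covers:

- every $S\preceq\frac32\Sigma$;
- maximum entropy knockoffs, whose optimality condition is $\Omega_{jj}=1/S_{jj}$;
- the MVR knockoffs of Spector and Janson (2022), which satisfy $\Omega_{jj}^2\le(\Omega^2)_{jj}=1/S_{jj}^2$.

The second condition concerns the likelihood. Define
$$\xi_{ij}=\frac{\int f_\theta(Y_i,(x_j,X_{i,-j}))\,Q(dx_j\mid X_{i,-j},\tilde X_i)}{f_\theta(Y_i,X_i)}-1,\qquad \Xi_J=\sum_{i=1}^n\sum_{j\in J}\xi_{ij}.$$
Each $\xi_{ij}$ has mean zero, and it vanishes when $j$ is null. The *roughness* of the model is
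$$\Lambda_r=1\vee\sup_\theta\max_{J\subset[p]}\big(\mathbb E_\theta|\Xi_J|^r\big)^{1/r},\qquad \Lambda=\Lambda_2 .$$

We bound it in three settings. Let $\kappa=\lambda_{\max}(S^{1/2}\Omega S^{1/2})$, which is at most 3 if $S\preceq\frac32\Sigma$.

- **(a)** MX knockoffs with $Q=\mathcal N(0,G)$ and a unit-variance Gaussian or logistic response with predictor $X^T\beta$. Put $v_j=S_{jj}\beta_j^2$ and $V=(1+\kappa)\sup_\theta\sum_jv_j$.
- **(b)** MX knockoffs with independent features of any law, an independent copy $\tilde X$, and the same responses with predictor $\sum_jh_j(X_j)$. Put $v_j=\|h_j\|_\infty^2$ and $V=\sup_\theta\sum_jv_j$.
- **(c)** FX knockoffs, with $V$ as in (a).

**Proposition 3.2.** *Let $r\ge2$. In settings (a) and (b), if $v_j\le(10r)^{-2}$ for all $j$ and $\theta$, then*
$$r\Lambda+\Lambda_r\le C\big\{r+(r\sqrt n+r^3n^{1/r})(\sqrt V+V)\big\}.$$
*In setting (c), $r\Lambda+\Lambda_r\le Cr(1+\sqrt{nV})$ once the number of pseudo-rows is large enough.*

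Taking $r=2$ gives the regular examples of Section 1.3. If the coefficients in those examples are instead of order $\sqrt{\log p/n}$ and $s\log p=O(n)$, then $\Lambda=O(\sqrt{s\log p})$.

### 3.2 MLR statistics are optimal under misspecified priors

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $\pi$ and $\pi^*$ be priors with $\pi^*\le K\pi$, and put $r=2+\log K$. Then every feature statistic $w$ satisfies*
$$\mathbb E^{\pi^*}\ell(w,\pi)\le Cs\left(\frac{r\Lambda+\Lambda_r}{s}\right)^{1/4}.$$

The competitor $w$ may be designed with full knowledge of $\pi^*$. When $\pi^*=\pi$, the bound is $o(s)$ as soon as $\Lambda=o(s)$. In the examples of Section 1.3, it is $o(s)$ when $\log K=o(s^{1/3})$. For FX knockoffs with $nV=O(s)$, it is $o(s)$ when $\log K=o(\sqrt s)$. Within these ranges, a uniform mixture of $K$ priors is asymptotically optimal under each of its components.

### 3.3 One MLR statistic dominates any library

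The next result is purely frequentist.

**Theorem 3.4.** *Suppose Assumption 3.1 holds and the laws of the data, as $\theta$ ranges over $\Theta$, are totally bounded in total variation. For any feature statistics $w_1,\dots,w_K$, there is a finitely supported prior $\pi$ such that*
$$\sup_{\theta\in\Theta}\ \max_{k\le K}\ \mathbb E_\theta\,\ell(w_k,\pi)\le Cs\left(\frac{\Lambda\log(eK)}{s}\right)^{1/4}.$$

By Scheffé's lemma, total boundedness holds if $\Theta$ is a compact metric space and $f_\theta$ is continuous in $\theta$.

The library is unrestricted. It may contain lasso statistics over a grid of penalties, random forests, neural networks, and other MLR statistics. With $K=1$ the result is an asymptotic complete class theorem: every feature statistic is matched, at all parameter values, by some MLR statistic.

### 3.4 The threshold $e^{o(\sqrt s)}$ is sharp

Assumption 3.1 cannot be dropped. In the example of Section 2.1, each feature is determined by its knockoff, so $\xi_{ij}=0$ and $\Lambda=1$. The size of the library cannot be increased either, even for an orthogonal design.

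**Theorem 3.5.** *Fix $q\in(0,1/2]$ and $\alpha>0$. There are $a,c>0$ such that the following holds for all large $p$. Consider FX knockoffs with $\Sigma=S=I_p$, $s=p$ and $\Theta=\{\pm a\sqrt{2/n}\}^p$. There are $K\le e^{\alpha\sqrt s}$ statistics $w_1,\dots,w_K$ such that, for every feature statistic $W$, some $\beta\in\Theta$ satisfies*
$$\mathbb E_\beta\,\#\{j:W_j>0\}\le\max_k\mathbb E_\beta R_{w_k}(q)-cs .$$

This problem is regular by Proposition 3.2. The left side bounds the expected number of discoveries of $W$ at every FDR level, so no slack in the level can close the gap.

## 4 A default choice of prior

The prior in Theorem 3.4 comes from a fixed-point theorem. Against symmetric competitors it can be written down. Fix a positive integer $b$ and let
$$\Theta=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le s,\ \sqrt n\|\beta\|_\infty\le b\}.$$
Define $\pi_{\rm DP}$ as follows.

- Choose $s$ coordinates uniformly at random, and set the others to zero.
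- Draw $P$ from a Dirichlet process with concentration 1 and uniform base measure on $\mathcal G=s^{-2}\mathbb Z\cap[-b,b]$.
- On the chosen coordinates, draw $\sqrt n\beta_j$ independently from $P$.

The grid contains zero, so $s$ is only an upper bound on the sparsity. Call a statistic *equivariant* if relabeling the features relabels its output, in law. Let $\lambda_\Sigma=\max\{v^T\Sigma v:\|v\|_2=1,\ v\perp\mathbf 1\}$.

**Theorem 4.1.** *Consider the Gaussian linear model in setting (a) or (c), where $\Sigma$ is a correlation matrix and $0\prec S\preceq\frac32\Sigma$. Let $s\to\infty$ with $\max(b,\lambda_\Sigma,s/n)\le s^{o(1)}$ and with $p\ge s$ arbitrary. Then*
$$\sup_{\pi^*\text{ exchangeable on }\Theta}\ \sup_w\ \mathbb E^{\pi^*}\ell(w,\pi_{\rm DP})=o(s).$$
*If $\Sigma$ and $S$ are also invariant under relabeling the features, then*
$$\sup_{\beta\in\Theta}\ \sup_{w\text{ equivariant}}\ \mathbb E_\beta\,\ell(w,\pi_{\rm DP})=o(s).$$

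The second statement covers independent designs and positively equicorrelated designs at any correlation. The competitor may depend on $\beta$. For example, it may be a lasso statistic with oracle tuning, or the Bayes-optimal statistic for a random permutation of the true coefficients.

## 5 Discussion

In regular problems the masked data can choose among $e^{o(\sqrt s)}$ statistics at negligible cost, and a suitable MLR statistic makes that choice automatically. Our results have three limitations that suggest further work.

- They concern exact posterior probabilities. We do not know when an efficient sampler attains the same guarantees.
- They count all discoveries, as does the main theorem of Spector and Fithian. A version for true discoveries would need their adjusted MLR statistic.
- The library threshold is sharp, but we do not claim that the exponent $1/4$ is.

## A Main proofs

**Notation.** We assume Assumption 3.1 and $\Lambda<\infty$. Unless stated otherwise, $\mathbb E=\mathbb E^\pi$, and we condition on any independent randomness used by the statistics. Put $T=\min(6s,p)$ and $\Xi=\Xi_{[p]}$.

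For a statistic $w$, order the features by decreasing $|\gamma_j(D)|$, breaking ties by index. Let $g_w^t\in\{0,\pm1\}^p$ equal $\operatorname{sign}\gamma_j(D)$ on the first $t$ features and zero elsewhere, with $\operatorname{sign}0=1$. As long as these $t$ statistics are nonzero, $\langle g_w^t,\epsilon\rangle$ is the number of positive ones minus the number of negative ones.

**Main idea.** We show that $\langle g_w^t,\epsilon\rangle\approx\langle g_w^t,m\rangle$ for every $w$, even when the data come from $\pi^*$. The MLR statistic maximizes the right side. Lemma A.1 expresses the errors through the sensitivity of a posterior to its knockoff columns, and Lemma A.2 bounds that sensitivity using $\Lambda$.

### A.1 Two identities

Fix $j$. Average the extension in Assumption 3.1 over swaps of the other pairs, so that it is invariant under those swaps too. Draw $\mathbf X_j'$ row by row from its conditional law given $(X_i,\tilde X_i)$. This conditional law is swap invariant, so $\mathbf X_j'$ is independent of $(\theta,\epsilon)$ given $D$.

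Number the columns $\mathbf X_j,\tilde{\mathbf X}_j,\mathbf X_j'$ as $1,2,3$. The joint law of all variables, including $\theta$, is invariant under exchanging columns 2 and 3. On the event $j\notin\mathcal H_1(\theta)$, it is invariant under all permutations of the three columns.

Let $D^j_{ab}$ be the masked data whose $j$th pair consists of columns $a$ and $b$, so that $D^j_{12}=D$. Let $\epsilon_{ab}=\pm1$ indicate whether column $a$ is the larger of the two. Since $f_\theta>0$, all the modified data below have laws that are absolutely continuous with respect to the law of $D$. Conditional expectations given $D$ can therefore be evaluated at them.

**Lemma A.1.** *Let $B$ be a bounded function of $(\theta,\epsilon_{-j})$, and let $u(D)=\mathbb E[B\mid D]$. For a bounded function $g$ of the masked data, put $F_{ab}=g(D^j_{ab})\epsilon_{ab}$ and $A_j(g)=F_{12}-F_{13}-F_{23}$. Then*
$$\mathbb E\big[g(D)\epsilon_j(B-u(D))\big]=\tfrac12\,\mathbb E\big[A_j(g)\,(u(D^j_{13})-u(D))\big].$$

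*Proof.* The sum $F_{13}+F_{23}$ is a function of $(D,\mathbf X_j')$, so it is orthogonal to $B-u(D)$. The left side therefore equals $\mathbb E[A_j(g)(B-u(D))]$. Exchanging columns 2 and 3 preserves the law, fixes $B$, negates $A_j(g)$ and sends $D$ to $D^j_{13}$. Hence $\mathbb E[A_j(g)B]=0$ and $\mathbb E[A_j(g)u(D)]=-\mathbb E[A_j(g)u(D^j_{13})]$. ∎

Next, redraw the single entry $X_{ij}$ from its conditional law under $Q$ given the other $2p-1$ entries of its row, leaving $\mathbf Y$ unchanged. Call the resulting masked data $D^{ij}$. Define $\tilde D^{ij}$ by redrawing $\tilde X_{ij}$ instead. Put
$$\mathcal L_j\phi=\sum_{i=1}^n\mathbb E\big[\phi(D^{ij})+\phi(\tilde D^{ij})-2\phi(D)\ \big|\ \mathbf Y,\mathbf X,\tilde{\mathbf X}\big].$$
Swapping pair $j$ interchanges the two redraws, and swapping another pair affects neither. Thus $\mathcal L_j\phi$ is a function of $D$.

**Lemma A.2.** *If $B$ is a bounded function of $(\theta,\epsilon_{-j})$ and $B\phi(D)\in L^2$, then*
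$$\mathbb E[B\,\mathcal L_j\phi]=\mathbb E[B\,\phi(D)\,\Xi_{\{j\}}].\tag{A.1}$$
*If $\phi$ is bounded, then*
$$\mathbb E\big(\phi(D^j_{13})-\phi(D)\big)^2\le2\sum_i\mathbb E\big(\phi(\tilde D^{ij})-\phi(D)\big)^2.\tag{A.2}$$

*Proof.* Neither redraw changes $B$. Redrawing $\tilde X_{ij}$ preserves the joint law. Redrawing $X_{ij}$ replaces the factor $f_\theta(Y_i,X_i)$ in the joint density by its average over $x_j$, so it multiplies that density by $1+\xi_{ij}$. Summing over $i$ gives (A.1). The terms are integrable because $\xi_{ij}\ge-1$ and $\Xi_{\{j\}}\in L^2$ imply $\xi_{ij}\in L^2$.

For (A.2), condition on $\mathcal F=\sigma(\theta,\mathbf Y,\mathbf X,\tilde{\mathbf X}_{-j})$. The variables $\phi(D^j_{13})$ and $\phi(D)$ have the same conditional law, so the left side is at most $4\,\mathbb E\operatorname{Var}(\phi(D)\mid\mathcal F)$. The entries of $\tilde{\mathbf X}_j$ are independent given $\mathcal F$. The Efron–Stein inequality then bounds $\mathbb E\operatorname{Var}(\phi(D)\mid\mathcal F)$ by $\frac12\sum_i\mathbb E(\phi(\tilde D^{ij})-\phi(D))^2$. ∎

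### A.2 The signs concentrate under every prior

**Lemma A.3.** *For every prior $\pi$ and every statistic $w$,*
$$\mathbb E\max_{t\le T}|\langle g_w^t,\epsilon-m\rangle|\le Cs^{3/4}\Lambda^{1/4}.$$

*Proof.* **Step 1: Sensitivity.** Let $k\ne j$. By (A.2),
$$\mathbb E\big(m_k(D^j_{13})-m_k\big)^2\le2\,\mathbb E\big[\mathcal L_j(m_k^2)-2m_k\mathcal L_jm_k\big]=2\,\mathbb E\big[(m_k^2-2\epsilon_km_k)\,\Xi_{\{j\}}\big].$$
The inequality holds because the middle bracket is the expected sum of squared changes of $m_k$ under both kinds of redraw. For the equality, write $\mathbb E[m_k\mathcal L_jm_k]=\mathbb E[\epsilon_k\mathcal L_jm_k]$ and apply (A.1) with $B=1$ and with $B=\epsilon_k$.

Null signs are fair, so $|m_k|\le\mathbb P(k\in\mathcal H_1\mid D)$, and hence $\sum_k|m_k|\le s$. Also, $\Xi_{[p]\setminus\{k\}}=\Xi$ when $k$ is null. Summing over $j$ first and using $|m_k^2-2\epsilon_km_k|\le3|m_k|$ gives
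$$\sum_{j\ne k}\mathbb E\big(m_k(D^j_{13})-m_k\big)^2\le6\,\mathbb E\Big[s|\Xi|+\sum_{k\in\mathcal H_1}|\Xi_{[p]\setminus\{k\}}|\Big]\le12s\Lambda.\tag{A.3}$$

**Step 2: Blocks.** Let $g=g_w^T$. Cut the first $T$ features in the ordering into consecutive blocks of length $L$, the last possibly shorter. Put $g_{jk}=g_jg_k$ if $j\ne k$ lie in the same block, and $g_{jk}=0$ otherwise. These are functions of the masked data, with $\sum_kg_{jk}^2\le L$ and $\sum_{j,k}g_{jk}^2\le TL$.

We have $A_j(g_{jk})^2\le3\sum_{ab}g_{jk}(D^j_{ab})^2$, where $ab$ ranges over $12,13,23$. When $j$ is null the three terms have the same law, so null $j$ contribute at most $9TL$ to $\sum_{j,k}\mathbb EA_j(g_{jk})^2$. Non-null $j$ contribute at most $9sL$. The total is at most $63sL$.

Apply Lemma A.1 with $B=\epsilon_k$, then Cauchy–Schwarz and (A.3):
$$\begin{aligned}\mathbb E\sum_{\text{blocks }I}\Big(\sum_{j\in I}g_j(\epsilon_j-m_j)\Big)^2&\le T+\sum_{j\ne k}\mathbb E\big[g_{jk}\epsilon_j(\epsilon_k-m_k)\big]\\&\le6s+\tfrac12\sqrt{63sL\cdot12s\Lambda}\ \le\ 20s\sqrt{L\Lambda}.\end{aligned}$$

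**Step 3: Chaining.** Each initial segment of the ordering is a disjoint union of blocks, with at most one for each length $L=1,2,4,\ldots\le T$. The expected maximum is therefore at most $\sum_L(20s)^{1/2}(L\Lambda)^{1/4}\le Cs^{3/4}\Lambda^{1/4}$. ∎

### A.3 Changing the prior barely changes the guesses

Let $\pi^*\le K\pi$. Put $B=(d\pi^*/d\pi)(\theta)$ and $u(D)=\mathbb E[B\mid D]\in(0,K]$. Write $\mathbb E^*=\mathbb E^{\pi^*}$ and $m^*=\mathbb E^*[\epsilon\mid D]$. Define
$$\Gamma=(2+\log K)\Lambda+\mathbb E\big[u(D)|\Xi|\big].$$

**Lemma A.4.** *If $g(D)\in[-1,1]^p$ has at most $T$ nonzero entries, then*
$$\mathbb E^*\langle g,m^*-m\rangle\le C\sqrt{\Gamma(s+\Gamma)}.$$

*Proof.* **Step 1: Sensitivity.** Write $u^j_{ab}=u(D^j_{ab})$. Let $\mathcal J_j=\mathbb E\big(\sqrt{u^j_{13}}-\sqrt u\big)^2$ and $\mathcal J=\sum_j\mathcal J_j$.

We have $u\le K$ and $\mathbb P^*(u<e^{-x})=\mathbb E[u;\,u<e^{-x}]\le e^{-x}$. Hence $(\mathbb E^*\log^2u)^{1/2}\le2+\log K$, and in particular $B\log u\in L^2$.

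For $x,y>0$ we have $(\sqrt x-\sqrt y)^2\le y-x-x\log(y/x)$. Combining this with (A.2), and then using (A.1), gives
$$\mathcal J\le2\sum_j\mathbb E\big[\mathcal L_ju-u\,\mathcal L_j\log u\big]=2\,\mathbb E\big[(u-B\log u)\,\Xi\big]\le2\Gamma .$$
In the equality we replaced the factor $u$ by $B$, which is allowed because $\mathcal L_j\log u$ is a function of $D$. The last step is Cauchy–Schwarz under $\mathbb P^*$.

**Step 2: Applying the identity.** Note that $\mathbb E^*[g_jm_j^*]=\mathbb E[Bg_j\epsilon_j]$ and $\mathbb E^*[g_jm_j]=\mathbb E[ug_j\epsilon_j]$. Write $A_j=A_j(g_j)$. Lemma A.1 and Cauchy–Schwarz give
$$\mathbb E^*\langle g,m^*-m\rangle=\tfrac12\sum_j\mathbb E\big[A_j(u^j_{13}-u)\big]\le\Big(\mathcal J\sum_j\mathbb E[A_j^2u]\Big)^{1/2}.$$
Here we factored $u^j_{13}-u$ as a difference of squares. We then used $\mathbb E\big[A_j^2\big(\sqrt{u^j_{13}}+\sqrt u\big)^2\big]\le4\,\mathbb E[A_j^2u]$, which follows by exchanging columns 2 and 3.

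Since $A_j^2\le9$ and $\mathbb Eu=1$, non-null $j$ contribute at most $9s$ to $\sum_j\mathbb E[A_j^2u]$. For null $j$, use $u\le2u^j_{ab}+2\big(\sqrt u-\sqrt{u^j_{ab}}\big)^2$ and the symmetry of the three columns:
$$\mathbb E\big[g_j(D^j_{ab})^2u;\ j\notin\mathcal H_1\big]\le2\,\mathbb E[g_j^2u]+2\mathcal J_j .$$
Null $j$ therefore contribute at most $18(T+\mathcal J)$. The claim follows from $\mathcal J\le2\Gamma$. ∎

### A.4 Proof of Theorem 3.3

**Proposition A.5.** *In the setting of Section A.3, every statistic $w$ satisfies $\mathbb E^*\ell(w,\pi)\le Cs^{3/4}\Gamma^{1/4}$.*

*Proof.* **Step 1: Long lists are negligible.** Define
$$Z_w=\sum_{6s<t\le p}t\,\mathbb I\{\langle g_w^t,\epsilon\rangle\ge t/3\}.$$
For $t>6s$, non-null features contribute at most $t/6$ to $\langle g_w^t,\epsilon\rangle$. Given $(\theta,D)$, the rest is a sum of at most $t$ independent fair signs. Hoeffding's inequality gives $\mathbb E_\theta Z_w\le\sum_tte^{-t/72}\le C$.

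If the filter at a level $q\le1/2$ stops with $t$ statistics at or above its threshold in absolute value, then $\langle g_w^t,\epsilon\rangle\ge t/3$. When $t>6s$, this implies $R_w(q)\le Z_w$. In particular,
$$\ell(w,\pi)\le6s+Z_w,\qquad\sup_\theta\mathbb E_\theta Z_w\le C.\tag{A.4}$$
This proves the proposition when $\Gamma>s$, so assume $\Gamma\le s$.

**Step 2: Comparing the two orderings.** Write $\epsilon-m=(\epsilon-m^*)+(m^*-m)$. Apply Lemma A.3 under $\pi^*$ to the first part. Apply Lemma A.4 to the second with $g=\pm g_w^t$, choosing the maximizing sign and $t$ as functions of $D$. For every statistic $w$, this gives
$$\mathbb E^*\max_{t\le T}|\langle g_w^t,\epsilon-m\rangle|\le Cs^{3/4}\Gamma^{1/4}.\tag{A.5}$$

Let $g_\pi^t$ be the vectors of the statistic $W^\pi$. They maximize $\langle g,m+\delta U\rangle$ over all $g\in\{0,\pm1\}^p$ with $t$ nonzero entries. Hence $\langle g_w^t,m\rangle\le\langle g_\pi^t,m\rangle+2\delta t$, and $2\delta t\le12$ for $t\le T$. Applying (A.5) to both statistics shows that
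$$\Delta:=\max_{0\le t\le T}\langle g_w^t-g_\pi^t,\epsilon\rangle\quad\text{satisfies}\quad\mathbb E^*\Delta\le Cs^{3/4}\Gamma^{1/4}.$$

**Step 3: Discoveries.** Fix $q,\eta\le1/2$. Suppose $w$ stops at $t\le T$ with $R$ positive and $N$ negative statistics, so that $1+N\le qR$. The first $t$ coordinates of $W^\pi$ then include $R'\ge R-\Delta/2$ positive and $N'\le N+\Delta/2$ negative ones. If $\eta R\ge\Delta$, then
$$(q+\eta)R'\ge qR+\eta R-\Delta/2\ge1+N'.$$
Almost surely $|W^\pi|$ has no ties or zeros, so $R_\pi(q+\eta)\ge R-\Delta/2$. Whether or not $\eta R\ge\Delta$, we obtain $\eta(R-R_\pi(q+\eta))\le\Delta$. Together with Step 1, this gives $\ell(w,\pi)\le\Delta+Z_w$. ∎

To deduce Theorem 3.3, use $\mathbb Eu=1$ and Jensen's inequality:
$$\mathbb E[u|\Xi|]\le\big(\mathbb E[u|\Xi|^r]\big)^{1/r}\le K^{1/r}\Lambda_r\le e\Lambda_r .\qquad∎$$

### A.5 Proof of Theorem 3.4

**Step 1: Reduction to a finite model.** Choose a finite set $\Theta_0\subset\Theta$ that is a $1/p$-net in total variation. Since $0\le\ell\le p$, passing from $\Theta_0$ to $\Theta$ costs at most 1. For a prior $\pi$ on $\Theta_0$, define
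$$\varrho(\pi,\theta)=\max_k\mathbb E_\theta\,\ell(w_k,\pi).$$
For fixed $D$, each $m_j$ is a ratio of linear functions of $\pi$ with a positive denominator. The law of $m+\delta U$ is continuous in $m$ in total variation. By dominated convergence, $\varrho$ is continuous in $\pi$.

**Step 2: Every prior does well on its own average.** Fix $\pi$, and let $k(\theta)$ attain the maximum in $\varrho(\pi,\theta)$. Let $\alpha_k=\pi\{\theta:k(\theta)=k\}$, and discard indices with $\alpha_k=0$. Let $\pi_k$ be $\pi$ conditioned on $k(\theta)=k$, so that $\pi_k\le\pi/\alpha_k$.

Let $u_k$ and $\Gamma_k$ be the quantities of Section A.3 for the pair $(\pi_k,\pi)$. Since $\sum_k\alpha_ku_k=1$,
$$\sum_k\alpha_k\Gamma_k=\Big(2+\sum_k\alpha_k\log\frac1{\alpha_k}\Big)\Lambda+\mathbb E|\Xi|\le(3+\log K)\Lambda .$$
Proposition A.5 and Jensen's inequality now give
$$\sum_\theta\pi(\theta)\varrho(\pi,\theta)=\sum_k\alpha_k\,\mathbb E^{\pi_k}\ell(w_k,\pi)\le Cs^{3/4}\big\{(3+\log K)\Lambda\big\}^{1/4}=:\varrho_0.\tag{A.6}$$

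**Step 3: Some prior does well everywhere.** Let $z(\pi)=\sum_\theta(\varrho(\pi,\theta)-\varrho_0)_+$. The map
$$\pi\mapsto\frac{\pi(\cdot)+(\varrho(\pi,\cdot)-\varrho_0)_+}{1+z(\pi)}$$
is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $\pi$, at which $z(\pi)\pi(\theta)=(\varrho(\pi,\theta)-\varrho_0)_+$ for all $\theta$. If $z(\pi)>0$, then $\varrho(\pi,\theta)>\varrho_0$ throughout the support of $\pi$, contradicting (A.6). Thus $z(\pi)=0$, and $\varrho(\pi,\theta)\le\varrho_0$ for every $\theta\in\Theta_0$. ∎

## B Technical proofs

### B.1 Proof of Proposition 3.2

We use Rosenthal's inequality in the following form (Johnson, Schechtman and Zinn, 1985). For independent centered $Z_i$ and $r\ge2$,
$$\Big\|\sum_iZ_i\Big\|_r\le Cr\max\Big\{\Big\|\sum_iZ_i\Big\|_2,\ \Big(\sum_i\|Z_i\|_r^r\Big)^{1/r}\Big\}.\tag{B.1}$$

**Settings (a) and (b).** Consider one row, and write $h_j(x)=\beta_jx$ in setting (a). Let $X_j^\circ$ be the redrawn entry and put $\tau_j=h_j(X_j^\circ)-h_j(X_j)$. Let $\mathrm{LR}(\tau)$ be the likelihood ratio for shifting the predictor by $\tau$. Then $\xi_j=\mathbb E[\mathrm{LR}(\tau_j)-1\mid Y,X,\tilde X]$.

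Let $z=Y-\mathbb E_\theta[Y\mid X]$ and $\zeta=1+|z|$. In the Gaussian case, $\mathrm{LR}(\tau)=e^{\tau z-\tau^2/2}$ and $z$ is independent of the features. In the logistic case, $|z|\le1$ and $|\mathrm{LR}''(\tau)|\le e^{|\tau|}$. In both cases Taylor's theorem gives
$$|\mathrm{LR}(\tau)-1-\tau z|\le\tau^2(\zeta+|\tau|)^2e^{\zeta|\tau|}.\tag{B.2}$$

The variable $\tau_j$ is centered and sub-Gaussian with variance proxy $4v_j$. In (b) this holds because $|\tau_j|\le2\sqrt{v_j}$. In (a) it holds because $X_j$ has conditional variance $\sigma_j^2=1/(G^{-1})_{jj}\le2S_{jj}$, by (3.1). Since $r^2v_j\le1/100$,
$$\mathbb Ee^{3r\zeta|\tau_j|}\le C\,\mathbb Ee^{9r^2\tau_j^2}\le C(1-72r^2v_j)^{-1/2}\le C.$$
By Hölder's inequality with three exponents equal to $3r$, the remainder (B.2) at $\tau_j$ has $L^r$ norm at most $Cr^2v_j$.

The linear part of $\sum_{j\in J}\xi_j$ is $-z\sum_{j\in J}e_j$, where $e_j=h_j(X_j)-\mathbb E_Q[h_j(X_j)\mid X_{-j},\tilde X]$. The sum $\sum_{j\in J}e_j$ is sub-Gaussian with variance proxy $2V$. In (b) this is Hoeffding's lemma. In (a) we have $e_j=\beta_j\sigma_j^2\,(G^{-1}(X,\tilde X))_j$, so the sum is Gaussian, and (3.1) gives
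$$\operatorname{Var}\Big(\sum_{j\in J}e_j\Big)\le\frac{1+\kappa}2\sum_j\frac{\beta_j^2\sigma_j^4}{S_{jj}}\le2V.\tag{B.3}$$
Therefore $\|\sum_{j\in J}\xi_j\|_r\le C(r\sqrt V+r^2V)$. The case $r=2$ and independence of the rows give $\|\Xi_J\|_2\le C\sqrt n(\sqrt V+V)$. Now apply (B.1).

**Setting (c).** For one pseudo-row, Gaussian integration gives $\xi_j=\exp(-\bar e_j-\frac12\operatorname{Var}\bar e_j)-1$, where $\bar e_j$ is $e_j$ centered under $\beta$. Its variance is at most $2nv_j/N$. Thus $\sum_{j\in J}\xi_j$ equals $-\sum_{j\in J}\bar e_j$ plus a centered remainder whose $L^r$ norm is $O(1/N)$, uniformly in $J$ and $\beta$.

Sum over the $N$ pseudo-rows. By (B.3), the linear terms give a Gaussian with variance at most $2nV$. By (B.1), the remainders give $O(N^{-1/2})$ in $L^r$. Hence $\Lambda_r\le1+C\sqrt{rnV}$ for large $N$. ∎

### B.2 Proof of Theorem 4.1

Let $\pi_\beta$ be the law of a uniformly random permutation of $\beta$. Every exchangeable prior is a mixture of these laws, so it suffices to bound $\mathbb E^{\pi_\beta}\ell(w,\pi_{\rm DP})$ uniformly in $\beta$ and $w$. The second claim then follows, because under its hypotheses $\mathbb E_\beta\,\ell(w,\pi_{\rm DP})$ is unchanged by permuting $\beta$.

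**Step 1: Quantization.** Let $J$ be a set of $s$ coordinates containing the support of $\beta$, and put $\mu=\sqrt n\beta_J$. Sort the entries of $\mu$ into bins of width $h=s^{-0.3}$. Replace each entry by the mean of its bin to obtain $\bar\mu$, and round to $\mathcal G$ to obtain $\mu^\circ$. Let $\beta^\circ$ be the corresponding coefficient vector.

Suppose $\mu^\circ$ takes distinct values with multiplicities $n_1,\dots,n_k$, where $k\le2b/h+1$. With $a_0=1/|\mathcal G|$, the Dirichlet process draws produce this multiset with probability
$$\prod_{i=1}^k\frac{a_0(a_0+1)\cdots(a_0+n_i-1)}{n_i!}\ge(|\mathcal G|s)^{-k}.$$
Since $\pi_{\rm DP}$ is exchangeable, $\pi_{\beta^\circ}\le K\pi_{\rm DP}$ with $K=(|\mathcal G|s)^{2b/h+1}$. Thus $r=2+\log K=s^{0.3+o(1)}$.

We have $v_j\le s^{-1+o(1)}$ and $V\le6sb^2/n$. It follows that $r^2v_j\to0$, that $\sqrt V+V\le s^{o(1)}\sqrt{s/n}$, and that $n^{1/r}\sqrt{s/n}\le s^{o(1)}$. Proposition 3.2 gives $r\Lambda+\Lambda_r\le s^{0.9+o(1)}$. By Theorem 3.3, $\mathbb E^{\pi_{\beta^\circ}}\ell(w,\pi_{\rm DP})=o(s)$, uniformly in $\beta$ and $w$.

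**Step 2: Quantization is undetectable.** By (A.4), it remains to show that the laws of the data under $\pi_\beta$ and $\pi_{\beta^\circ}$ are $o(1)$ apart in total variation.

Generate $\pi_\beta$ by applying a uniform permutation $\sigma$ within bins and then a uniform permutation of $[p]$. Use the same second permutation for $\beta^\circ$, condition on it, and relabel $J$ accordingly. Also condition on $[\mathbf X,\tilde{\mathbf X}]$.

Put $d=\mu-\bar\mu$, which sums to zero within each bin. Let $\Pi$ be the projection of $\mathbb R^s$ onto $\mathbf 1^\perp$, and let $M=\mathbf X_J\Pi/\sqrt n$. Given $\sigma$,
$$\mathbf Y-\mathbf X_J\bar\mu/\sqrt n\sim\mathcal N(M\sigma d,I_n).$$
For FX knockoffs, $\|M\|_{\rm op}^2\le\lambda_\Sigma$. For MX knockoffs, the standard bound on the norm of a Gaussian matrix gives $\mathbb E\|M\|_{\rm op}^2\le C\lambda_\Sigma(1+s/n)$. In either case, $\|M\|_{\rm op}^2\le\lambda:=s^{0.05}$ with probability tending to one.

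On this event, the displayed vector can be simulated from $Z\sim\mathcal N(\sqrt\lambda\,\sigma d,I_s)$ as $MZ/\sqrt\lambda+\mathcal N(0,I_n-MM^T/\lambda)$. After averaging over $\sigma$, the chi-squared divergence of $Z$ from $\mathcal N(0,I_s)$ is $\mathbb Ee^{\lambda\langle d,\sigma d\rangle}-1$.

The variable $\langle d,\sigma d\rangle$ has mean zero, and a transposition within a bin changes it by at most $h^2$. Revealing $\sigma$ one entry at a time therefore gives a martingale with increments at most $h^2$ (Maurey, 1979). The Azuma–Hoeffding bound yields
$$\mathbb Ee^{\lambda\langle d,\sigma d\rangle}\le e^{s\lambda^2h^4/2}=e^{s^{-0.1}/2}\to1 .$$
So replacing $\mu$ by $\bar\mu$ costs $o(1)$ in total variation.

Finally, rounding moves the mean of $\mathbf Y$ by a vector whose expected squared norm is at most $\|\bar\mu-\mu^\circ\|_1^2\le s^{-2}$. This also costs $o(1)$. ∎

### B.3 Proof of Theorem 3.5

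Write $\beta=a\sqrt{2/n}\,x^*$ with $x^*\in\{\pm1\}^p$. The variables $Z_j^\pm=(\mathbf X_j\pm\tilde{\mathbf X}_j)^T\mathbf Y/\sqrt{2n}$ are independent $\mathcal N(ax_j^*,1)$. The masked data are $(Z^+,|Z^-|)$, and we may take $\epsilon_j=\operatorname{sign}Z_j^-$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\rho=2\Phi(a)-1$, and choose $a$ so that $\rho^2>(1-q)/(1+q)$. Define
$$\iota(x)=\sum_{j=1}^p\log\frac{2\varphi(Z_j^+-ax_j)}{\varphi(Z_j^+-a)+\varphi(Z_j^++a)} .$$
Then $\iota(x^*)$ is a sum of $p$ i.i.d. terms with mean $I>0$ and finite variance $v>0$.

**Step 1: A random library.** Draw $K=\lfloor e^{\alpha\sqrt p}\rfloor$ lists, each containing $M=\lceil e^{pI}\rceil$ independent uniform words in $\{\pm1\}^p$. Choose $x^*$ uniformly among the $KM$ words, and let $k^*$ be its list.

If exactly one word in list $k$ has $\iota>pI+p^{1/4}$, let $\hat x$ be that word. Otherwise let $\hat x=\operatorname{sign}Z^+$. The statistic $w_k$ is $W_j=\hat x_j\epsilon_j$.

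An incorrect word $x$ is independent of $Z^+$ and has $\mathbb Ee^{\iota(x)}=1$. By Markov's inequality and a union bound, with probability tending to one no incorrect word in list $k^*$ passes the threshold. By the central limit theorem, the correct word passes with probability tending to $1/2$.

In probability, $\langle x^*,\epsilon\rangle/p\to\rho$ and $\langle\operatorname{sign}Z^+,\epsilon\rangle/p\to\rho^2$. By the choice of $a$, the filter selects all positive coordinates with probability tending to one. Averaging over the lists and $x^*$,
$$\frac{\mathbb ER_{w_{k^*}}(q)}{p}\to\frac12\Big(1+\frac\rho2+\frac{\rho^2}2\Big).\tag{B.4}$$

**Step 2: A bound for every statistic.** Put $t=\log(KM)-p^{1/4}$. Then $\mathbb P(\iota(x^*)>t)\to\omega:=1-\Phi(\alpha/\sqrt v)<1/2$.

Let $g\in[-1,1]$ be any function of $Z^+$ and the lists. Let $\mathbb E_0$ denote expectation when $Z^+$ keeps its marginal law but is independent of the lists. A change of measure gives
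$$\mathbb E\big[g\,x_j^*;\ \iota(x^*)\le t\big]=\mathbb E_0\Big[g\cdot\frac1{KM}\sum_{\text{words }x}x_je^{\iota(x)}\mathbb I\{\iota(x)\le t\}\Big].$$
Given $Z^+$, the summands are i.i.d. with second moment at most $e^t$. Their mean is $\psi_j=\mathbb E[x_j^*\mathbb I\{\iota(x^*)\le t\}\mid Z^+]$. The right side is therefore at most $\mathbb E|\psi_j|+e^{-p^{1/4}/2}$.

By the central limit theorem, deleting the $j$th term of $\iota(x^*)$ changes the indicator in $\psi_j$ with probability $o(1)$. After this deletion the conditional expectation factorizes. Since $\mathbb E\big|\mathbb E[x_j^*\mid Z_j^+]\big|=\rho$, we get $\mathbb E|\psi_j|=(1-\omega)\rho+o(1)$. Hence, uniformly in $g$ and $j$,
$$\mathbb E[g\,x_j^*]\le\omega+(1-\omega)\rho+o(1).$$

The vector $|Z^-|$ is independent of the lists, $x^*$ and $Z^+$. Given all of these and $|Z^-|$, the sign $\epsilon_j$ has mean $x_j^*\tanh(a|Z_j^-|)$, and $\mathbb E\tanh(a|Z_j^-|)=\rho$. Condition on $|Z^-|$ and take $g=\operatorname{sign}\gamma_j$. Every statistic, even one chosen with knowledge of the lists, then satisfies
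$$\frac{\mathbb E\,\#\{j:W_j>0\}}{p}\le\frac12\big(1+\omega\rho+(1-\omega)\rho^2\big)+o(1).\tag{B.5}$$

**Step 3: Fixing the lists.** The limits in (B.4) and (B.5) differ by $2c:=\frac12\rho(1-\rho)(\frac12-\omega)>0$. Apply (B.5) to the statistic that, for each realization of the lists, guesses the more probable value of each $\epsilon_j$ given $D$. This statistic maximizes the expected number of positive coordinates. For large $p$, some realization of the lists therefore has a gap of at least $cp$ against all statistics, on average over its words. For each statistic, at least one word attains this gap. ∎
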